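# Estimating Causal Effects by Bounding Both Arrows of a Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can $p(Y|\mathrm{do}\,X)$ be from $p(Y|X)$ when the hidden common cause $U$ is weak? Geiger, Janzing and Schölkopf bounded the Kullback-Leibler divergence $B$ between the two by $\min\{a,b\}$, where $a$ and $b$ are the causal strengths of $U\to X$ and $U\to Y$. We determine the best possible bound, up to a universal constant factor, for every observed distribution and all values of $a$ and $b$. For finite tables without zeros, the minimum improves to a second-order bound $B=O(a^2+ab)$, and we obtain a variational formula for the exact leading constant. For arbitrary ranges, the average total variation distance is at most $a+\sqrt{ab}$. A confounder of strength $\gamma$ on both arrows therefore biases the mean of a bounded outcome by $O(\gamma)$, where the earlier theorem gives $O(\sqrt\gamma)$.

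## 1 INTRODUCTION

An observed dependence between a treatment $X$ and an outcome $Y$, say between a diet and a disease, may be due in part to a hidden common cause $U$. If no experiment is available, one can still learn about the causal effect by arguing that $U$ is weak. To create bias, $U$ has to act on the treatment and also on the outcome. One therefore expects two weak arrows to do much less harm than one weak arrow and one strong arrow. We examine when this is true if weakness is measured by information.

### 1.1 THE FORMAL FRAMEWORK

We consider the causal DAG with arrows $U\to X$, $U\to Y$ and $X\to Y$, where $U$ is unobserved. Let $a=\mathfrak C_{U\to X}=\mathrm I(U:X)$ and $b=\mathfrak C_{U\to Y}$ be the causal strengths of [Janzing et al., 2013]. The central result of [Geiger et al., 2014], their Theorem 3, is

$$B:=\mathrm D[p(Y|X)\,\|\,p(Y|\mathrm{do}\,X)]\le\min\{a,b\}.\tag{1}$$

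The right-hand side ignores the larger of the two strengths, and it ignores the observed distribution. The best possible replacement is

$$B^*(\alpha,\beta):=\sup\{B:\ \text{the model reproduces }p(X,Y),\ a\le\alpha,\ b\le\beta\}.$$

Our main goal is to determine this function.

### 1.2 RELATED WORK

**Information bounds:** Besides (1), [Geiger et al., 2014] prove a pointwise version and the inequality $\mathfrak C_{X\to Y}\ge \mathrm I(X:Y)-a$. [Jung and Kang, 2026] bound divergences through the propensity alone, in particular $\mathrm D[p(Y|x)\|p(Y|\mathrm{do}\,x)]\le\ln(1/p(x))$. We use this for rare treatments. [Breunig, 2026] studies a different information restriction, which draws its power from observed covariates.

**Constraints on the treatment arrow:** [Jiang et al., 2023] relax an entropy bound on $U$ to a mutual information constraint and solve the resulting convex programs. [Jin et al., 2022] and [Zhang and Zhao, 2022] constrain other averages of the selection bias. These programs do not use the strength of $U\to Y$. Section 4.1 shows that no method relying only on a bound on $\mathrm I(U:X)$ can match our rate.

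**Constraints on both arrows:** The idea that bias needs both arrows goes back to [Cornfield et al., 1959]. Product-type bounds on the bias of means are known in terms of maximal risk ratios [Ding and VanderWeele, 2016], partial $R^2$ values [Chernozhukov et al., 2022] and Hölder-conjugate norms [Assaad et al., 2021]. They are the closest precedents for the shape of our results, but they use other parameters and do not address $B^*$. For causal strengths a pure product bound $B=O(ab)$ turns out to be false.

### 1.3 OUR APPROACH

In the *first part* (Section 3) we derive inequalities whose typical form is

$$[\text{confounding bias}]^2\ \lesssim\ a\cdot(a+b),$$

and construct confounders that match them. The main result is Theorem 3. Table 1 gives an overview. In the *second part* (Section 4) we evaluate the bounds in two scenarios. Section 2 collects the tools.

Table 1: Overview of the results.

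| Sec. | Setting | Result |
|---|---|---|
| 3.1 | any ranges | average total variation $\le a+\sqrt{ab}$ |
| 3.2 | positive tables | $B\le 3a^2/\mu_0+12ab/\eta_0$ with observable $\mu_0,\eta_0$ |
| 3.3 | any ranges | $B^*$ up to a universal factor |
| 3.4 | positive tables | exact leading term of $B^*$ and of every linear bias |
| 3.5 | finite ranges | a new lower bound on $\mathfrak C_{X\to Y}$ |

## 2 PREREQUISITES

### 2.1 MODELS AND STRENGTHS

All ranges are standard Borel spaces, and logarithms are natural. The range of $Y$ is fixed and has at least two points, and $X$ is not almost surely constant. We write $\nu f$ for $\int f\,d\nu$.

A *model* consists of a law $p(U)$ on any range, and kernels $p(X|u)$ and $p(Y|x,u)$ defined for all arguments. The observational and interventional laws are

$$P_x=\int p(Y|x,u)\,p(du|x),\qquad Q_x=\int p(Y|x,u)\,p(du).$$

Put

$$a_x=\mathrm D[p(U|x)\|p(U)],\qquad c_x=\int \mathrm D[p(Y|x,u)\|P_x]\,p(du|x),\qquad B_x=\mathrm D[P_x\|Q_x].$$

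Their averages over $p(X)$ are $a$, $c:=\mathrm I(U:Y|X)$ and $B$. Data processing gives $B_x\le a_x$. By definition $b=\mathbb E\,\mathrm D[p(Y|X,U)\|Q_X]$, so the chain rule gives the decomposition, known from [Janzing et al., 2013],

$$b=c+B.\tag{2}$$

In particular, $c$ may be replaced by $b$ in all our upper bounds. We assume $a,b<\infty$.

We write $p(x)$ for the point mass of $x$, which may be zero, and set

$$\delta_x=\inf_y P_x(\{y\})\le\tfrac12,\qquad \ell_x=\ln(1/\delta_x).$$

If $\delta_x>0$, the range of $Y$ is finite. We call $p(X,Y)$ a *positive table* if both ranges are finite and every $p(x,y)$ is positive.

### 2.2 INEQUALITIES BETWEEN DIVERGENCES

We use three standard facts (see [Boucheron et al., 2013]).

- Pinsker's inequality: $\mathrm{TV}(P,Q)^2\le \mathrm D[P\|Q]/2$.
- The variational formula: for bounded $\varphi$,
$$\max_P\{P\varphi-\mathrm D[P\|Q]\}=\ln Qe^{\varphi}.\tag{3}$$
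- Bennett's bound: if $\mathbb EN=0$, $|N|\le1$ and $\lambda>0$, then $\ln\mathbb Ee^{\lambda N}\le(e^\lambda-1-\lambda)\,\mathbb EN^2$.

The next two lemmas are elementary comparisons of a familiar kind.

**Lemma 1.** *Let $P$ be a law on a finite set with smallest probability $\delta\in(0,\frac12]$, and let $\chi^2(\nu\|P)=\sum_y(\nu(y)-P(y))^2/P(y)$. Then*

*(i) $\chi^2(\nu\|P)\le \dfrac{2\,\mathrm D[\nu\|P]}{\delta\ln(1/\delta)}$ for every law $\nu$;*

*(ii) $\mathrm D[P\|Q]\le\chi^2(Q\|P)$ for every law $Q\ge P/3$.*

*Proof.* (i) The ratio $r=\nu/P$ is at most $1/\delta$. By Taylor's formula,

$$r\ln r-r+1\ge(r-1)^2\int_0^1\frac{1-t}{1+t(1/\delta-1)}\,dt.$$

The integrand is a product of two decreasing functions. By Chebyshev's integral inequality, the integral is at least $\frac12\ln(1/\delta)/(1/\delta-1)\ge\frac12\delta\ln(1/\delta)$. Now average under $P$.

(ii) With $z=Q/P-1$ we have $\mathrm D[P\|Q]=P(z-\ln(1+z))$. The ratio $(z-\ln(1+z))/z^2=\int_0^1t/(1+tz)\,dt$ decreases in $z$. At $z=-\frac23$ it equals $\frac94(\ln3-\frac23)<1$. □

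Let $G_s(w)=w\ln(w/s)-w+s$. The divergence between Bernoulli laws is $d(w\|s)=G_s(w)+G_{1-s}(1-w)$. From $\ln(1+z)\le z$ we get

$$G_s(s+z)\le z^2/s,\qquad\text{and}\qquad G_s(s+z)\le z\ln(1+z/s)\ \text{ for }z\ge0.\tag{4}$$

If an event $E$ has probability $s$ and $W=\Pr(E|V)$, then Bayes' rule gives

$$\mathbb E\,d(W\|s)=\mathrm I(V:1_E),\qquad \mathbb E\,G_s(W)=s\,\mathrm D[p(V|E)\|p(V)].\tag{5}$$

**Lemma 2.** *Let $w\in[0,1]$ and $s\in(0,1)$.*

*(i) If $s\le\frac12$, then $d(w\|s)\le5G_s(w)$.*

*(ii) We have $d(w\|s)\ge k\,G_s(w)$, where $k=\frac1s\ln\frac1{1-s}$.*

*Proof.* (i) Since $G_s''\ge1$, we have $(w-s)^2\le2G_s(w)$. By (4), $G_{1-s}(1-w)\le2(w-s)^2$.

(ii) The difference of the two sides has second derivative $(\frac1{1-w}-k)/w$. Since $1\le k\le\frac1{1-s}$, its sign changes at a point $w_1\in[0,s]$. On $[w_1,1]$ the difference is convex with a double zero at $s$, hence nonnegative. On $[0,w_1]$ it is concave, vanishes at $0$ and is nonnegative at $w_1$. □

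## 3 THE RELATION BETWEEN THE TWO STRENGTHS AND THE CONFOUNDING BIAS

### 3.1 BOUNDING THE TOTAL VARIATION DISTANCE

Quantities used here:
- bias: $T_x=\mathrm{TV}(P_x,Q_x)$ and $T=\mathbb E\,T_X$,
- confounding: $a$ and $c$.

The difficulty is that $c_x$ controls the outcome mechanism under $p(U|x)$, whereas $Q_x$ evaluates it under $p(U)$. The next lemma passes from one law to the other. Its logarithmic test function is the one used for bandit problems by [Honda and Takemura, 2010]. Its last step is the usual sub-gamma optimization [Boucheron et al., 2013].

**Lemma 3.** *Let $a_x,c_x<\infty$ and $M,v>0$. Let $f$ be bounded with $P_xf=0$ and $f\le M$, and suppose $(\nu f)^2\le v\,\mathrm D[\nu\|P_x]$ for all laws $\nu$. Then*

$$Q_xf\le Ma_x+\sqrt{2v\,a_xc_x}.$$

*Proof.* Fix $r>0$ and put $Z(u)=p(Y|x,u)f/(M+r)$. Then $Z\le M/(M+r)$, and

$$\mathbb E[Z|x]=0,\qquad \mathbb E[Z^2|x]\le\frac{vc_x}{(M+r)^2},\qquad \mathbb EZ=\frac{Q_xf}{M+r}.$$

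For $z\le M/(M+r)$ we have $\ln(1-z)\ge-z-\frac{M+r}{2r}z^2$. For $z\ge0$ this follows from the power series, and for $z<0$ from $\ln(1-z)\ge-z-z^2/2$. Applying (3) with $\varphi=\ln(1-Z)$ gives

$$a_x\ge\mathbb E[\ln(1-Z)|x]-\ln(1-\mathbb EZ)\ge-\frac{vc_x}{2r(M+r)}+\frac{Q_xf}{M+r}.$$

Thus $Q_xf\le Ma_x+ra_x+vc_x/(2r)$. Take the infimum over $r$. □

**Theorem 1.** *For almost all $x$ we have $T_x\le a_x+\sqrt{a_xc_x}$. Moreover,*

$$T\le a+\sqrt{ac}\le a+\sqrt{ab}.$$

*If $T\le k_1a+k_2\sqrt{ac}$ holds for all models, then $k_1\ge1$ and $k_2\ge1$.*

*Proof.* For an event $E$ take $f=1_E-P_x(E)$. Lemma 3 applies with $M=1$ and, by Pinsker's inequality, $v=\frac12$. The supremum over $E$ gives the first claim. Averaging and Cauchy-Schwarz give the second.

For $k_1$, let $(U,X)$ be uniform on the pairs of distinct elements of an $n$-point set, and let $Y=1_{\{X=U\}}$. Then $c=0$, $a=\ln\frac n{n-1}$ and $T=\frac1n$. Let $n\to\infty$.

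For $k_2$, let $U$ be a fair sign. Let $X$ and $Y$ be independently flipped copies of $U$ with $\mathbb E[XU]=\theta^2$ and $\mathbb E[YU]=\theta$. Then $T=\theta^3/2$. As $\theta\to0$ we have $a\sim\theta^4/2$ and $c\sim\theta^2/2$. □

This bounds the average causal effect (ACE) and the effect of treatment on the treated (ETT) without parametric assumptions.

**Corollary 1.** *Let $X\in\{0,1\}$, $Y\in[0,1]$ and $\Delta=\mathbb E[Y|X{=}1]-\mathbb E[Y|X{=}0]$. Then*

$$|\mathrm{ACE}-\Delta|\le\frac{a+\sqrt{ab}}{\min\{p(0),p(1)\}},\qquad |\mathrm{ETT}-\Delta|\le\frac{a+\sqrt{ab}}{p(0)p(1)}.$$

*Proof.* The first error is at most $T_0+T_1$. The second is at most $T_0/p(1)$, because $\mathbb E[Y|\mathrm{do}\,X{=}0]-\mathbb E[Y|X{=}0]=p(1)(\Delta-\mathrm{ETT})$. □

### 3.2 A SECOND-ORDER BOUND ON THE KULLBACK-LEIBLER DIVERGENCE

Quantities used here:
- bias: $B_x$ and $B$,
- confounding: $a$ and $b$,
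- observed: $\mu_0=\min_xp(x)\delta_x$ and $\eta_0=\min_xp(x)\delta_x\ell_x$.

**Theorem 2.** *If $\delta_x>0$ and $a_x,c_x<\infty$, then*

$$B_x\le\frac{3a_x^2}{\delta_x}+\frac{12\,a_xc_x}{\delta_x\ell_x}.\tag{6}$$

*For a positive table, therefore,*

$$B\le\min\Big\{a,\ b,\ \frac{3a^2}{\mu_0}+\frac{12\,ab}{\eta_0}\Big\}.$$

*Proof.* Let $\chi^2=\chi^2(Q_x\|P_x)$. We may assume $\chi>0$. Put

$$f=(Q_x/P_x-1)/\chi.\tag{7}$$

Then $P_xf=0$, $P_xf^2=1$, $Q_xf=\chi$ and $|f|\le\delta_x^{-1/2}$. Cauchy-Schwarz and Lemma 1(i) give

$$(\nu f)^2\le\chi^2(\nu\|P_x)\le\frac{2\,\mathrm D[\nu\|P_x]}{\delta_x\ell_x}.\tag{8}$$

Lemma 3 now yields $\chi^2\le a_xS$, where

$$S=\Big(\sqrt{a_x/\delta_x}+2\sqrt{c_x/(\delta_x\ell_x)}\Big)^2\le\frac{2a_x}{\delta_x}+\frac{8c_x}{\delta_x\ell_x}.$$

If $S\ge\frac23$, then $B_x\le a_x\le\frac32a_xS$. If $S<\frac23$, then

$$|Q_x/P_x-1|\le\chi/\sqrt{\delta_x}\le\sqrt{a_x/\delta_x}\,\sqrt S\le S<\tfrac23,$$

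so Lemma 1(ii) gives $B_x\le a_xS$. This proves (6).

After multiplication by $p(x)$, inequality (6) reads

$$p(x)B_x\le\frac{3\,(p(x)a_x)^2}{p(x)\delta_x}+\frac{12\,(p(x)a_x)(p(x)c_x)}{p(x)\delta_x\ell_x}.\tag{9}$$

Sum over $x$, use $c\le b$, and combine the result with (1). □

### 3.3 THE OPTIMAL BOUND FOR EVERY OBSERVED DISTRIBUTION

Quantities used here:
- bias: $B^*(\alpha,\beta)$,
- confounding: budgets $\alpha,\beta>0$ and $m=\min\{\alpha,\beta\}$,
- observed: an arbitrary $p(X,Y)$.

We divide the treatment values into three classes. Division of a positive number by zero gives $\infty$, an empty minimum is $\infty$, and $\delta_x\ell_x=0$ if $\delta_x=0$.

A value is *rare* if $p(x)\le\min\{m,\frac12\}$. This includes the continuous part of $X$. Put

$$R=\mathbb E\big[1_{\{X\text{ rare}\}}\ln(1/p(X))\big]\in[0,\infty].$$

A value is *common* if $m<p(x)\le\frac12$. Put

$$\mu=\min_{x\text{ common}}p(x)\delta_x,\qquad \eta=\min_{x\text{ common}}p(x)\delta_x\ell_x.$$

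A value is *dominant* if $p(x)>\frac12$. If there is none, put $\Gamma=0$. Otherwise let $x$ be that value, and let $\sigma=1-p(x)$ and $\varepsilon_*=\min\{\delta_x,\beta/\ell_x\}$. Let $t_*$ be the largest $t\in(0,\sigma]$ with

$$t\,\ln\Big(1+\frac{t}{\sigma(\varepsilon_*+t)}\Big)\le\alpha,\tag{10}$$

and put $\Gamma=t_*^2/(\delta_x+t_*)$. The left side of (10) is continuous, increasing and tends to $0$ with $t$, so $t_*$ exists. We write $\lambda_*$ for the logarithm in (10) at $t=t_*$.

**Theorem 3.** *For every observed distribution and all $\alpha,\beta>0$,*

$$\frac{\Phi}{900}\le B^*(\alpha,\beta)\le\min\{m,\,52\,\Phi\},\qquad\text{where}\quad\Phi=\min\Big\{\alpha,\ \beta,\ R+\frac{\alpha^2}{\mu}+\frac{\alpha\beta}{\eta}+\Gamma\Big\}.$$

#### 3.3.1 Proof of the upper bound

Consider a model with $a\le\alpha$ and $b\le\beta$. By (1), $B\le m$.

Since $Q_x\ge p(x)P_x$, we have $B_x\le\ln(1/p(x))$. Hence the rare values contribute at most $R$ to $B$. By (9), the common values contribute at most $3\alpha^2/\mu+12\alpha\beta/\eta$.

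It remains to show $sB_x\le52\,\Gamma$ for a dominant $x$, where $s=p(x)$. Write $\delta=\delta_x$. It suffices to prove

$$sB_x\le2t_*,\qquad\text{and, if }\delta>0,\qquad sB_x\le50\,t_*^2/\delta,\tag{11}$$

because then $(\delta+t_*)\,sB_x\le52\,t_*^2$. If $\delta>0$, Lemma 1(ii) and $Q_x\ge P_x/2$ give $B_x\le\chi^2:=\chi^2(Q_x\|P_x)$.

*Case $t_*=\sigma$.* We have $sB_x\le s\ln(1/s)\le\sigma$. Also $Q_x=sP_x+\sigma P'$ for some law $P'$, so $\chi^2=\sigma^2\chi^2(P'\|P_x)\le\sigma^2/\delta$. This gives (11).

*Case $t_*<\sigma$.* Now $\alpha=t_*\lambda_*$, and $\lambda_*\le\ln(1+1/\sigma)\le2\ln(1/\sigma)$. Lemma 2(ii) and (5) give $a\ge a_x\ln(1/\sigma)$. Therefore

$$B_x\le a_x\le2t_*,$$

which proves the first part of (11).

For the second part let $\delta>0$ and $\chi>0$. Take $f$ from (7) and put $Z(u)=\sqrt\delta\;p(Y|x,u)f\in[-1,1]$. Jensen's inequality, (8) and $c_x\le2\beta$ give

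$$\mathbb E[Z^2|x]\le\min\{\delta,\,2c_x/\ell_x\}\le4\varepsilon_*.$$

Apply (3) with $\varphi=\ln(1-Z^2/2)\ge-Z^2$. This gives $a_x\ge-\mathbb E[Z^2|x]+\frac12\mathbb EZ^2$, and hence

$$\mathbb EZ^2\le 8(\varepsilon_*+t_*).$$

Now let $N=(s-1_{\{X=x\}})Z(U)$, so that $|N|\le1$. Under $p(U,X)$ its mean is $s\sqrt\delta\,\chi$. Under $p(U)p(X)$ it has mean zero and second moment at most $8\sigma(\varepsilon_*+t_*)$. We combine (3), Bennett's bound and $e^\lambda-1-\lambda\le\lambda(e^\lambda-1)/2$ to obtain

$$\lambda_*\,s\sqrt\delta\,\chi\le\alpha+4\lambda_*\,\sigma(\varepsilon_*+t_*)(e^{\lambda_*}-1)=5\lambda_*t_*.$$

Thus $sB_x\le s\chi^2\le25t_*^2/(s\delta)\le50t_*^2/\delta$. □

#### 3.3.2 A family of confounders

The matching confounders consist of binary switches. A switch that is on forces an unlikely outcome, and it is on less often among the units that receive the treatment in question.

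For $\delta\in[0,\frac12]$ and $t\ge0$ define $g(\delta,t)=d\big(\delta\,\|\,1-e^{-t}(1-\delta)\big)$.

**Lemma 4.** *For $t>0$,*

$$\frac{t^2}{4(\delta+t)}\le g(\delta,t)\le\frac{t^2}{\delta+t}.$$

*Proof.* Differentiation gives $\partial_tg=z/(\delta+z)$ with $z=(1-\delta)(1-e^{-t})$. Since $(1-\delta)\frac t{1+t}\le z\le t$, the derivative lies between $\frac t{2(\delta+t)}$ and $\frac t{\delta+t}$. Integrate, using $g(\delta,0)=0$. □

Choose disjoint sets $C_1,\dots,C_n$ of treatment values with probabilities $s_j\in(0,1)$. Choose parameters $\varepsilon_j\ge0$ and $0<t_j\le\ln(1/s_j)$. For $x\in C_j$ choose measurably an outcome $y_x$ whose probability $\rho_x=P_x(\{y_x\})$ lies in $[\varepsilon_j,\frac12]$. Put $\varepsilon_j'=1-e^{-t_j}(1-\varepsilon_j)$.

The *switch model* has $U=(V_1,\dots,V_n)\in\{0,1\}^n$. Given $X=x$, the $V_j$ are independent, with

$$\Pr(V_j=1|x)=\begin{cases}\varepsilon_j,&x\in C_j,\\ (\varepsilon_j'-s_j\varepsilon_j)/(1-s_j),&x\notin C_j.\end{cases}$$

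These numbers lie in $[0,1]$ because $s_j\le e^{-t_j}\le1$. They give $\Pr(V_j=1)=\varepsilon_j'$. The joint law of $(U,X)$ defines $p(U)$ and $p(X|u)$.

For $x\in C_j$, the outcome is $y_x$ if $V_j=1$. If $V_j=0$, it is drawn from $(P_x-\varepsilon_j\mathbf 1_{y_x})/(1-\varepsilon_j)$, where $\mathbf 1_y$ is the point mass at $y$. For all other $x$ it is drawn from $P_x$. This model reproduces $p(X,Y)$.

**Lemma 5.** *In the switch model, $B_x=c_x=0$ outside the sets $C_j$. For $x\in C_j$,*

$$B_x=g(\rho_x,t_j),\qquad c_x\le3\varepsilon_j\ln(1/\rho_x),$$

*and $c_x=0$ if $\varepsilon_j=0$. If all $s_j\le\frac12$, then $a\le5\sum_js_j\,g(\varepsilon_j,t_j)$.*

*Proof.* For $x\in C_j$ we have $Q_x=e^{-t_j}P_x+(1-e^{-t_j})\mathbf 1_{y_x}$. This is proportional to $P_x$ away from $y_x$, which gives $B_x$. Next,

$$c_x\le\varepsilon_j\ln\frac1{\rho_x}+(1-\varepsilon_j)\ln\frac1{1-\varepsilon_j}\le\varepsilon_j\Big(\ln\frac1{\rho_x}+1\Big),$$

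and $1\le2\ln(1/\rho_x)$.

Conditional independence gives $a\le\sum_j\mathrm I(V_j:X)$. Each $V_j$ depends on $X$ only through the event $X\in C_j$. By (5) and Lemma 2(i), $\mathrm I(V_j:X)\le5s_j\,d(\varepsilon_j\|\varepsilon_j')=5s_j\,g(\varepsilon_j,t_j)$. □

#### 3.3.3 Proof of the lower bound

We treat the four summands in $\Phi$ separately.

**Step 1: $B^*\ge m'/140$, where $m'=\min\{m,R\}$.** Assume $m'>0$. There are finitely many disjoint sets of rare values with $s_j\le\min\{m,\frac12\}$ and $\sum_js_j\ln(1/s_j)\ge m'/2$. Indeed, if $X$ has a continuous part, cut that part into sufficiently many pieces of equal mass. Otherwise take sufficiently many rare atoms.

We choose $t_j\in[\frac15,\ln(1/s_j)]$, possibly after discarding some sets, so that

$$m'/10\le\sum_js_jt_j\le m/5.$$

If $\sum_js_j>m$, keep a subfamily of total mass in $[m/2,m]$ and set $t_j=\frac15$. Such a subfamily exists because each $s_j\le m$. If $\sum_js_j\le m$, start from $t_j=\frac15$. Then increase the $t_j$ until the sum reaches $m/5$ or all of them reach their upper limits.

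Take $\varepsilon_j=0$, and let $y_x$ be the less likely of two fixed outcomes. Lemma 5 gives $a\le m$ and $c=0$, so $b=B\le a\le m$. By Lemma 4,

$$B\ge\sum_j\frac{s_jt_j^2}{2+4t_j}\ge\frac1{14}\sum_js_jt_j\ge\frac{m'}{140}.$$

The remaining steps use one switch on a single value $x$. Write $s=p(x)$, $\delta=\delta_x$ and $\ell=\ell_x$. If $\delta>0$, let $y_x$ be a least likely outcome. If $\delta=0$, only $\varepsilon=0$ will be used, and we let $\rho_x$ tend to $0$.

In each step we give $\varepsilon$ and $t_0\le\ln(1/s)$ such that $a\le\alpha$ and $c\le\beta/2$ for all $t\le t_0$. The bias $B(t)=s\,g(\rho_x,t)$ is continuous in $t$ and vanishes at $0$. We can thus lower $t$, if necessary, until $B\le\beta/2$. By (2) the resulting model has $b\le\beta$. Hence

$$B^*\ge\min\{m/2,\ B(t_0)\}.$$

**Step 2: $B^*\ge\frac1{200}\min\{m,\alpha^2/\mu\}$.** Let $x$ be common. Take $\varepsilon=0$ and $t_0=\frac15\min\{\alpha/s,1\}$. Then $a\le5st_0\le\alpha$ and $c=0$. Since $s>m$,

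$$B(t_0)\ge\frac s8\min\Big\{t_0,\frac{t_0^2}\delta\Big\}\ge\frac1{200}\min\Big\{m,\frac{\alpha^2}{s\delta}\Big\}.$$

**Step 3: $B^*\ge\frac1{240}\min\{m,\alpha\beta/\eta\}$.** Let $x$ be common. If $\alpha\ge s\delta$, Step 2 already gives $B^*\ge m/200$. Otherwise take

$$\varepsilon=\min\Big\{\delta,\frac\beta{6s\ell}\Big\},\qquad t_0=\sqrt{\frac{\alpha\varepsilon}{5s}}\le\delta\le\ln\frac1s.$$

Then $a\le5st_0^2/\varepsilon=\alpha$ and $c\le3s\varepsilon\ell\le\beta/2$. Moreover,

$$B(t_0)\ge\frac{st_0^2}{8\delta}=\frac{\alpha\varepsilon}{40\delta}\ge\frac1{240}\min\Big\{m,\frac{\alpha\beta}{s\delta\ell}\Big\}.$$

**Step 4: $B^*\ge\frac1{288}\min\{m,\Gamma\}$.** Let $x$ be dominant. Take $\varepsilon=\varepsilon_*/6$ and $t_0=t_*/6\le\sigma\le\ln(1/s)$. Then $c\le\beta/2$, and Lemma 4 gives $B(t_0)\ge\Gamma/288$.

To bound $a$, let $t\le t_0$ and $z=\varepsilon'-\varepsilon$. Then $z\le t$ and $\varepsilon'\le\frac16$. The posterior $\Pr(X=x|V)$ equals $s-sz/\varepsilon'$ if $V=1$, and $s+sz/(1-\varepsilon')$ if $V=0$. By (4) and (5),

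$$a\le s\,g(\varepsilon,t)+z\ln\Big(1+\frac z{\sigma\varepsilon'}\Big)+\frac{z^2}{\sigma(1-\varepsilon')}.$$

Put $r=t_*/(\varepsilon_*+t_*)\in[t_*,1]$, so that $\lambda_*=\ln(1+r/\sigma)$. We have $z/\varepsilon'\le t/(\varepsilon+t)\le r$. Also,

$$\lambda_*\ge\ln(1+2r)\ge r,\qquad \lambda_*\ge\ln(1+t_*/\sigma)\ge t_*/(2\sigma).$$

The three terms in the bound on $a$ are at most $tr$, $t\lambda_*$ and $2t^2/\sigma$. Each of these is at most $t\lambda_*$. Thus $a\le3t\lambda_*\le t_*\lambda_*\le\alpha$.

Finally, $\Phi$ is at most the sum of the four minima in Steps 1 to 4. Therefore $\Phi\le(140+200+240+288)B^*\le900\,B^*$. □

The theorem tells us exactly when the order of (1) can be improved.

**Corollary 2.** *As $\gamma\to0$, we have $B^*(\gamma,\gamma)=\Theta(\gamma^2)$ for every positive table. If $p(X,Y)$ is not a positive table, even after removing a null set of treatment values, then $\limsup B^*(\gamma,\gamma)/\gamma>0$.*

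*Proof.* The first claim follows from Theorem 2 and Step 2. For the second, a continuous part of $X$ gives $R=\infty$. Infinitely many atoms give $R\ge\gamma\ln(1/\gamma)$ along the sequence of atom masses. In the remaining case, some atom $x$ has $\delta_x=0$. For small $\gamma$, either $x$ is common and $\mu=0$, or $x$ is dominant and $\Gamma=\gamma/\ln(1+1/\sigma)$. □

### 3.4 THE EXACT LEADING TERM

Quantities used here:
- bias: $B^*$ and $\mathrm{bias}(f)=\sum_xp(x)\,Q_xf_x$, where $f_x=f(x,\cdot)$,
- confounding: budgets $h\alpha$ and $h\beta$ with $h\to0$,
- observed: a positive table.

We only consider *centred* $f$, meaning $P_xf_x=0$ for all $x$. The bias of every linear function of $(Q_x)_x$ has this form. For example, $f(x,y)=(2x-1)(y-\mathbb E[Y|x])/p(x)$ gives $\mathrm{ACE}-\Delta$.

For $\lambda>0$ define

$$K_f(\lambda)=\sup_{\pi}\frac{\lambda\sum_x\pi_x\ln P_x\exp\Big(\frac{p(x)-\pi_x}{\lambda\pi_x}f_x\Big)}{\mathrm D[\pi\|p(X)]},\qquad \Lambda_f(\alpha,\beta)=\inf_{\lambda>0}\{\alpha K_f(\lambda)+\beta\lambda\}.$$

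Here $\pi$ runs over the strictly positive laws of $X$ other than $p(X)$. For binary treatments, both optimizations are one-dimensional.

**Theorem 4.** *For a positive table, every model satisfies $\mathrm{bias}(f)\le\Lambda_f(a,b)$. For fixed $\alpha,\beta>0$ and $h\to0$,*

$$\sup_{a\le h\alpha,\ b\le h\beta}\mathrm{bias}(f)=h\,\Lambda_f(\alpha,\beta)+o(h),$$

$$B^*(h\alpha,h\beta)=\frac{h^2}2\sup_{\mathbb Ef^2=1}\Lambda_f(\alpha,\beta)^2+o(h^2).$$

The proof uses auxiliary states of vanishing probability, a device familiar from strong data processing inequalities [Anantharam et al., 2013].

*Proof.* A *state* $\zeta$ consists of a law $\pi$ of $X$ and laws $\nu_x$ of $Y$. Define the continuous functions

$$A(\zeta)=\mathrm D[\pi\|p(X)],\quad C(\zeta)=\sum_x\pi_x\mathrm D[\nu_x\|P_x],\quad F(\zeta)=\sum_x(p(x)-\pi_x)\,\nu_xf_x.$$

In a model, each value of $U$ defines a state. The expectations of $A$, $C$ and $F$ are $a$, $c$ and $\mathrm{bias}(f)$. For $F$ this uses $\mathbb E[\pi_x\nu_x]=p(x)P_x$.

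By (3), the numerator in $K_f(\lambda)$ is the maximum of $F-\lambda C$ over $(\nu_x)_x$. It is nonnegative and bounded. Since $f$ is centred, it is $O(|\pi-p(X)|^2)$ near $p(X)$. Hence $K_f(\lambda)$ is finite. By continuity it is the least $K$ such that $F\le KA+\lambda C$ on all states. Taking expectations proves the first claim.

For the converse, let $J(\alpha,\beta)$ be the supremum of $\sum_iw_iF(\zeta_i)$ over finitely many states and weights $w_i\ge0$ with

$$\sum_iw_iA(\zeta_i)\le\alpha,\qquad\sum_iw_iC(\zeta_i)\le\beta.$$

Then $0\le J\le\Lambda_f$. On $[0,\infty)^2$ the function $J$ is concave, nondecreasing and positively homogeneous. At the interior point $(\alpha,\beta)$ it therefore has a supergradient $(K,\lambda)\ge0$. By homogeneity, $J(\alpha',\beta')\le K\alpha'+\lambda\beta'$ everywhere, with equality at $(\alpha,\beta)$. Applied to a single state, this gives $F\le KA+\lambda C$. So $K_f(\lambda')\le K$ for all $\lambda'>\lambda$, and it follows that $J(\alpha,\beta)=\Lambda_f(\alpha,\beta)$.

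Now fix feasible $(w_i,\zeta_i)$ and $\theta\in(0,1)$. Let $U$ be in state $\zeta_i$ with probability $\theta hw_i$. With the remaining probability, let it be in the state whose joint table is

$$\frac{p(x,y)-\theta h\sum_iw_i\,\pi^i_x\,\nu^i_x(y)}{1-\theta h\sum_iw_i}=p(x,y)+O(h).$$

For small $h$ this table is positive, and the model reproduces $p(X,Y)$. At the last state, $A$, $C$ and $F$ are $O(h^2)$. Also $Q_x-P_x=O(h)$, so $B=O(h^2)$. By (2), the model has $a\le h\alpha$ and $b\le h\beta$ for small $h$. Its bias is $\theta h\sum_iw_iF(\zeta_i)+O(h^2)$. Letting $\theta\to1$ and taking the supremum proves the second claim.

For the last claim, put $\bar\chi^2=\sum_xp(x)\chi^2(Q_x\|P_x)$. By Cauchy-Schwarz, $\bar\chi=\sup_{\mathbb Ef^2=1}\mathrm{bias}(f)$. The first two claims show that the supremum of $\bar\chi/h$ over the admissible models tends to $\sup_{\mathbb Ef^2=1}\Lambda_f(\alpha,\beta)$. By Theorem 1, $Q_x-P_x=O(h)$ uniformly over these models. Taylor expansion therefore gives $B=\bar\chi^2/2+O(h^3)$ uniformly. □

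### 3.5 BOUNDING THE CAUSAL STRENGTH OF THE TREATMENT

Quantities used here, for finite ranges:
- causal effect: $\mathfrak C_{X\to Y}$,
- confounding: $a$ and $b$,
- observed: $\tau=\mathrm{TV}(p(X,Y),p(X)p(Y))$.

The bound $\mathfrak C_{X\to Y}\ge\mathrm I(X:Y)-a$ is empty once $a\ge\mathrm I(X:Y)$. Using the second arrow extends the informative range.

**Proposition 1.** *We have*

$$\mathfrak C_{X\to Y}\ge\mathrm I(X:Y|U)\ge2\big(\tau-\sqrt{a(a+b)}\big)_+^2.$$

*Proof.* The first inequality is from [Janzing et al., 2013]. Let $\tilde p=\mathbb E[p(X|U)\otimes p(Y|U)]$. Pinsker's and Jensen's inequalities give $\mathrm{TV}(p(X,Y),\tilde p)\le\sqrt{\mathrm I(X:Y|U)/2}$. Furthermore,

$$\tilde p-p(X)p(Y)=\mathbb E\big[(p(X|U)-p(X))\otimes(p(Y|U)-p(Y))\big].$$

Applying Pinsker's inequality to both factors, and then Cauchy-Schwarz, gives $\mathrm{TV}(\tilde p,p(X)p(Y))\le\sqrt{a\,\mathrm I(U:Y)}$. Since $\mathrm I(U:Y)\le a+c\le a+b$, the triangle inequality finishes the proof. □

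## 4 PROTOTYPICAL SCENARIOS

### 4.1 EXPLAINING AWAY A SMALL RISK DIFFERENCE

Suppose half of a population takes a drug. The recovery rate is $(1+\Delta)/2$ with the drug and $(1-\Delta)/2$ without it, where $0<\Delta<1$. Background knowledge gives $a,b\le\gamma$. For which $\gamma$ must the drug have an effect?

Inequality (1) permits $Q_0=Q_1=p(Y)$ as soon as $\gamma\ge\mathrm I(X:Y)\approx\Delta^2/2$. No method using only the bound on $\mathrm I(U:X)$ can do better. Indeed, the model in which $Y$ copies $U$ and $X$ is a noisy copy of $U$ has no effect, and it has $a=\mathrm I(X:Y)$.

Corollary 1 gives $|\mathrm{ACE}-\Delta|\le4\gamma$. It thus establishes an effect for all $\gamma<\Delta/4$. This linear threshold has the right order. Let $X$ and $Y$ be independently flipped copies of a fair bit $U$, each with correlation $\sqrt\Delta$. This model reproduces the data, has no effect, and has $a=b\le\Delta$.

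For a numerical example take $\Delta=0.1$ and $\gamma=0.01$, so that $\mathrm I(X:Y)\approx0.005$. Both (1) and $\mathfrak C_{X\to Y}\ge\mathrm I(X:Y)-a$ are compatible with a useless drug. Our bounds give $0.06\le\mathrm{ACE}\le0.14$ and $\mathfrak C_{X\to Y}\ge0.0025$.

### 4.2 MANY TREATMENTS AND MANY OUTCOMES

Let $p(X,Y)$ be uniform on a $k\times n$ table with $k,n\ge2$. If $m<1/k$, all values are common, with $\mu=1/(kn)$ and $\eta=(\ln n)/(kn)$. Otherwise all values are rare and $R=\ln k$. Theorem 3 gives, with constants independent of $k$ and $n$,

$$B^*(\alpha,\beta)\asymp\min\Big\{\alpha,\ \beta,\ \ln k,\ kn\,\alpha\Big(\alpha+\frac\beta{\ln n}\Big)\Big\}.$$

For equal budgets, the second-order regime begins when the budget drops below the probability of one cell. Taking $\beta=kn\,\alpha^2$ and $\alpha\to0$ shows that no bound $B=O(ab)$ can hold, even for a fixed table.

On a fine table, a confounder can produce a large divergence by moving little mass onto an unlikely outcome. Such a move barely changes the mean of a bounded outcome. This explains why Theorem 1 does not depend on the size of the table.

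## 5 CONCLUSIONS

We determined the best bound on the divergence between observation and intervention in terms of the two confounding strengths, up to a universal factor and for every observed distribution. On positive tables it is of second order, whereas the earlier minimum bound is of first order. In total variation, the corresponding gain holds for all ranges.

The constants $52$ and $900$ are not optimized. The exact value of $B^*$ is obtained only to leading order and only for positive tables. As in any sensitivity analysis, the bounds on the two strengths have to come from knowledge beyond $p(X,Y)$.
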